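# EXACT CONVERGENCE RATES OF WAVELET ESTIMATORS IN NONPARAMETRIC REGRESSION MODELS WITH UNIFORMLY WIDELY ORTHANT DEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the wavelet estimator at an interior point of an equispaced design, with resolution $2^m\asymp n^{1-\mu}$, when every set of $k$ errors is widely orthant dependent with dominating coefficient $O(\exp(k^\varrho))$, $0<\varrho<1$. For bounded errors, the worst-case stochastic error has exact order $n^{-\mu(1-\varrho)/(2-\varrho)}$. For identically distributed errors, we characterize the marginal laws that guarantee this order in probability, almost surely and completely. In the first mode they form the Lorentz space $L^{2-\varrho,1}$. The other two require a moment condition and the Lorentz space with the conjugate exponent. We also find the best rate exponent in each mode under a $p$th moment bound, and show that the minimax rate for Lipschitz functions is $n^{-(1-\varrho)/(3-2\varrho)}$ when $p>2-\varrho$.

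**2020 Mathematics Subject Classification:** 60F15, 62G08, 62G20.

**Key words and phrases:** wavelet estimator, widely orthant dependent errors, exact rate, Lorentz space, minimax lower bound.

## 1. INTRODUCTION

Suppose that we observe
$$Y_{ni}=f(t_{ni})+\varepsilon_i,\qquad 1\le i\le n, \tag{1.1}$$
where $f$ is an unknown function on $[0,1]$ and the errors have mean zero. The design point $t_{ni}$ lies in $A_{ni}=[s_{n(i-1)},s_{ni})$, with $0=s_{n0}<\dots<s_{nn}=1$. Given a scaling function $\varphi$ and a level $m=m(n)$, the estimator of Antoniadis et al. [1] is
$$f_n(t)=\sum_{i=1}^n w_{ni}Y_{ni},\qquad w_{ni}=\int_{A_{ni}}2^m\sum_{j\in\mathbb Z}\varphi(2^mt-j)\varphi(2^ms-j)\,ds. \tag{1.2}$$

Wide orthant dependence (WOD) was introduced by Wang, Wang and Gao [11]. Sufficient conditions for consistency in (1.1) under WOD errors were given by Shen [10], Xia et al. [13] and Zhu et al. [14] for weighted estimators, by He [5] for the Priestley–Chao estimator, and by Ding and Chen [3] for (1.2).

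The closest work to ours is that of Wang, Wu and Wang [12]. They proved consistency of (1.2) for dominating coefficients $O(e^{n^\varrho})$, with $\varrho$ limited by the moments and the resolution. For polynomial coefficients they obtained rates, the best being $o(n^{-1/3}\log n)$. This leaves the question of which rates are possible for coefficients $e^{n^\varrho}$.

Definition 1.1 of [12] attaches a coefficient to a finite collection according to its size, and requires every finite subcollection of a sequence to be WOD. We take this to mean that one function $g$ serves for all subcollections, and give that reading its own name.

**DEFINITION 1.1.** A sequence $\{\varepsilon_i\}$ is *uniformly WOD* with coefficients $g(k)\ge1$ if, for every nonempty finite $S\subset\mathbb N$ and all real $x_i$,
$$P(\varepsilon_i>x_i,\ i\in S)\le g(|S|)\prod_{i\in S}P(\varepsilon_i>x_i),\qquad P(\varepsilon_i\le x_i,\ i\in S)\le g(|S|)\prod_{i\in S}P(\varepsilon_i\le x_i).$$

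The definition in [11], and the proofs in [12], involve only the initial segments $S=\{1,\dots,n\}$. Our lower bounds hold under both readings. Our upper bounds need Definition 1.1, as Section 2.2 shows.

We determine the worst-case rates for $g(k)=O(e^{k^\varrho})$. The conditions for consistency turn out not to involve $\varrho$, but the rates do. They also reflect an asymmetry: rare large errors can be missing from the window used by $f_n(t)$ to a far greater extent than they can be in excess. Because of this, the moment order needed for the best almost sure rate tends to infinity as $\varrho\uparrow1$, while the order needed for the same rate in probability tends to one.

Section 2 states the results, Section 3 contains the lemmas, and Section 4 gives the proofs. The letters $c,C$ denote positive constants that may change from line to line. We write $x^\pm=\max(\pm x,0)$, and $I(A)$ for the indicator of $A$. The relation $T_n=O(c_n)$ holds *completely* if $\sum_nP(|T_n|>\lambda c_n)<\infty$ for some $\lambda$.

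## 2. MAIN RESULTS AND EXAMPLES

**2.1. Main results.** Fix $t\in(0,1)$ and $\mu\in(0,1)$. We use three assumptions.

$(A_1)$ $\varphi$ is bounded, measurable and compactly supported, and $\sum_j\varphi(x-j)=1$ for all $x$.

$(A_2)$ $\max_i(s_{ni}-s_{n(i-1)})=O(1/n)$, $m\to\infty$ and $2^m=O(n^{1-\mu})$.

$(A_3)$ $s_{ni}=i/n$ and $n^{1-\mu}=O(2^m)$.

The Haar and Daubechies scaling functions satisfy $(A_1)$. Put
$$N=n^\mu,\qquad T_n=f_n(t)-Ef_n(t)=\sum_{i=1}^nw_{ni}\varepsilon_i .$$
We begin with consistency.

**THEOREM 2.1.** *Assume $(A_1)$–$(A_2)$, and let $f$ be continuous at $t$. Let the errors be zero mean and uniformly WOD, with $\log g(k)=o(k)$ and $\sup_iE|\varepsilon_i|^p<\infty$. Then $f_n(t)\to f(t)$ in probability if $p>1$, almost surely if $p>1/\mu$, and completely if $p>1+1/\mu$.*

**REMARK 2.1.** Theorems 2.1–2.3 of [12] use moments of order above $1/\mu$, $1/\mu$ and $2/\mu$, respectively, together with restrictions such as $\varrho<(\mu p-1)/(p-1)$. Under Definition 1.1 these restrictions are unnecessary. The thresholds $1/\mu$ and $1+1/\mu$ cannot be lowered even for independent errors (Lemma 3.4).

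For the rates, fix $\varrho\in(0,1)$ and $K\ge1$. Let $\mathcal W_\varrho$ be the class of zero mean uniformly WOD sequences with $g(k)=Ke^{k^\varrho}$. Let $\mathcal W_\varrho(X)$ consist of those whose terms are all distributed as $X$. All our lower bounds use $K=1$. Set
$$a=\frac{1-\varrho}{2-\varrho},\qquad b=\frac1{2-\varrho},\qquad \Lambda_\kappa(X)=\int_0^\infty P(|X|>x)^\kappa\,dx .$$
Thus $a+b=1$ and $a<1/2<b$. Finiteness of $\Lambda_\kappa(X)$ means that $X$ belongs to the Lorentz space $L^{1/\kappa,1}$.

**THEOREM 2.2.** *Assume $(A_1)$–$(A_3)$, and let $X$ be nondegenerate with $EX=0$. The relation $T_n=O(N^{-a})$ holds for every sequence in $\mathcal W_\varrho(X)$*

(i) *in probability if and only if $\Lambda_b(X)<\infty$;*

(ii) *almost surely if and only if $\Lambda_a(X)<\infty$ and $E|X|^{(2-\varrho)/\mu}<\infty$;*

(iii) *completely if and only if $\Lambda_a(X)<\infty$ and $E|X|^{(2-\varrho)(1+\mu)/\mu}<\infty$.*

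*The order is exact, with constants $c,C$ independent of $X$, in the following sense. Under the condition in* (i), *every such sequence satisfies $N^aE|T_n|\le C\Lambda_b(X)$, and one satisfies $\limsup_nP(N^a|T_n|\ge c\Lambda_b(X))=1$. Under the conditions in* (ii), *$\limsup_nN^a|T_n|$ is a.s. at most $C\Lambda_a(X)$ for every such sequence, and a.s. at least $c\Lambda_a(X)$ for one.*

The next theorem covers every moment order $p>1$. Put
$$d=(1/p-a)^+,\qquad \nu=\min\{\mu(1-\varrho),\ (1-\mu)/\varrho\},$$
and define
$$\begin{aligned}
\beta_1&=\min\{\mu-\mu/p,\ \mu a\},\\
\beta_2&=\min\{\mu-1/p,\ \mu a-\nu d\},\\
\beta_3&=\min\{\mu-(1+\mu)/p,\ \mu a-\mu(1-\varrho)d\}.
\end{aligned}$$
Modes 1, 2 and 3 mean "in probability", "almost surely" and "completely".

**THEOREM 2.3.** *Assume $(A_1)$–$(A_2)$, and let $p>1$ and $j\in\{1,2,3\}$.*

(i) *If $\beta<\beta_j$, then $T_n=O(n^{-\beta})$ in mode $j$ for every sequence in $\mathcal W_\varrho$ with $\sup_iE|\varepsilon_i|^p<\infty$.*

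(ii) *If $\beta>\beta_j$ and $(A_3)$ holds, this fails for some identically distributed sequence in $\mathcal W_\varrho$ with finite $p$th moment.*

**REMARK 2.2.** The first term in each $\beta_j$ comes from a single large error, and is present under independence. The terms containing $d$ come from a shortage of large errors in one window.

The last result concerns arbitrary estimators. Let $\mathcal F_\gamma$ be the class of functions with $|f(x)-f(y)|\le|x-y|^\gamma$ on $[0,1]$.

**THEOREM 2.4.** *Let $0<\gamma\le1$ and $\lambda_n=n^{-a\gamma/(a+\gamma)}$. Assume $(A_1)$–$(A_3)$ with $\mu=\gamma/(a+\gamma)$.*

(i) *For all large $n$, $E|f_n(t)-f(t)|\le C\lambda_n$, uniformly over $f\in\mathcal F_\gamma$ and over sequences in $\mathcal W_\varrho$ with a given bound on a moment of order $p>2-\varrho$.*

(ii) *For each large $n$ there are an infinitely differentiable $f_0\in\mathcal F_\gamma$ and a sequence in $\mathcal W_\varrho$ with $\sup_iEe^{|\varepsilon_i|/2}\le2e$ such that every estimator $\hat f$ of $f(t)$ satisfies*
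$$\max_{f=\pm f_0}P_f\big(|\hat f-f(t)|\ge c\lambda_n\big)\ge1/4.$$

**REMARK 2.3.** For $\gamma=1$ we have $\lambda_n=n^{-(1-\varrho)/(3-2\varrho)}$. So the rate $n^{-1/3}\log n$ of [12] does not extend, uniformly over Lipschitz functions and over errors, to any $\varrho>0$, whatever the estimator. By Theorem 2.2, the estimator (1.2) attains $\lambda_n$ almost surely for errors in $\mathcal W_\varrho(X)$ when $\Lambda_a(X)<\infty$ and $E|X|^{3-2\varrho}<\infty$.

**2.2. Examples.**

CASE 1. Take $\mu=2/3$ and $\varrho=3/4$. Then $\beta_1=2/15$ for all $p\ge5/4$, whereas
$$\beta_2=\begin{cases}2/3-1/p,&1<p\le5/3,\\ (1-1/p)/6,&5/3\le p\le5,\\ 2/15,&p\ge5.\end{cases}$$

CASE 2. Let the errors form independent pairs, the $j$th having the FGM copula with parameter $j^{-1/2}$, as in the simulations of [12]. A set of $k$ indices contains at most $k/2$ pairs. Hence Definition 1.1 holds with $g(k)=\prod_{j\le k/2}(1+j^{-1/2})\le e^{\sqrt{2k}}$.

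CASE 3. Assume $(A_1)$–$(A_3)$. Let the errors be fair signs that agree on each interval $(2^r,2^r+C2^{r\mu}]$, for large $r$, and are otherwise independent. Initial segments have coefficients $\exp(O(n^\mu))$. Yet for large $C$, Lemma 3.1 gives $|T_n|=1$ for infinitely many $n$. So Theorem 2.1 is false if only initial segments are controlled.

## 3. SOME LEMMAS

We set $w_{ni}=0$ for $i>n$.

**LEMMA 3.1.** *Under $(A_1)$–$(A_2)$, $\max_i|w_{ni}|\le C/N$ and $\sum_i|w_{ni}|\le C$. For large $n$, $\sum_iw_{ni}=1$ and*
$$|Ef_n(t)-f(t)|\le C\sup_{|s-t|\le C2^{-m}}|f(s)-f(t)|.$$
*If $(A_3)$ also holds, there is a constant $R$ such that $w_{ni}=0$ whenever $|i-nt|>RN$.*

*Proof.* The integrand in (1.2) is bounded by $C2^m$ and vanishes for $|s-t|>C2^{-m}$. Its integral over $\mathbb R$ is one, since $(A_1)$ implies $\int\varphi=1$. Its support lies in $[0,1]$ for large $n$. All the assertions follow. ∎

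A *monotone sum* is a finite sum $Z=\sum_ih_i(\varepsilon_i)$, where the functions $h_i:\mathbb R\to[0,1]$ are all nondecreasing or all nonincreasing. Inequality (3.2) below is the symmetric polynomial argument of Schmidt et al. [9]; see also Linial and Luria [8] and Hązła and Holenstein [4].

**LEMMA 3.2.** *Let $\{\varepsilon_i\}$ be uniformly WOD, and let $h_i$ and $Z$ be as above. Then*
$$E\prod_{i\in S}h_i(\varepsilon_i)\le g(|S|)\prod_{i\in S}Eh_i(\varepsilon_i). \tag{3.1}$$
*For every integer $k\ge1$ and every $s\ge0$,*
$$P(Z\ge k)\le g(k)(EZ)^k,\qquad P(Z\ge k+e^sEZ)\le g(k)e^{-sk}. \tag{3.2}$$

*Proof.* By monotone limits, Definition 1.1 extends to half-lines of a common direction, each open, closed, empty or equal to $\mathbb R$. Writing $h_i=\int_0^1I(h_i>y)\,dy$ gives (3.1).

Now sum $\prod_{j\le k}h_{i_j}(\varepsilon_{i_j})$ over ordered $k$-tuples of distinct indices. The result is at least $((Z-k+1)^+)^k$, and its mean is at most $g(k)(EZ)^k$. Markov's inequality gives (3.2). ∎

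The next lemma gives different scales for upper and lower deviations. Part (iii) uses the random subset idea of Impagliazzo and Kabanets [6].

**LEMMA 3.3.** *Let $\{\varepsilon_i\}\in\mathcal W_\varrho$, and let $Z$ be a monotone sum with $EZ\le M$.*

(i) *If $z\ge16\max(1,M^b)$, then $P(Z-EZ\ge z)\le K\exp\{-(z/16)^\varrho\}$.*

(ii) *$E|Z-EZ|\le C\min(M,M^b)$.*

(iii) *Suppose that $Z=\sum_iv_ih_i(\varepsilon_i)$, with $h_i$ as above, $0\le v_i\le1$, $\sum_iv_i\le N$ and $Eh_i(\varepsilon_i)\le q\le1$. If $z\ge24\max(1,N^bq^a)$, then $P(EZ-Z\ge z)\le K\exp(-z^\varrho)$.*

*Proof.* (i) Take $k=\lceil z/16\rceil$ and $s=2k^{\varrho-1}$ in (3.2). Then $e^s\le1+7k^{\varrho-1}$ and $M\le k^{2-\varrho}$. So $k+e^sEZ\le EZ+8k\le EZ+z$, while $g(k)e^{-sk}=Ke^{-k^\varrho}$.

(ii) The quantity $E|Z-EZ|=2E(Z-EZ)^+$ is at most $2M$. By (i), it is also at most $C(M^b+1)$.

(iii) We may assume $z\le Nq$, since otherwise the event is empty. Put $\theta=z/(2Nq)\le1/2$ and $\lambda=\theta N\ge1$. Write $h_i$ for $h_i(\varepsilon_i)$ and $m_i$ for its mean. Expand
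$$\Pi=\prod_i(1-\theta v_ih_i)=\prod_i\big[(1-\theta v_i)+\theta v_i(1-h_i)\big]$$
and apply (3.1) to the functions $1-h_i$. This yields
$$E\Pi\le K\,Ee^{B^\varrho}\prod_i(1-\theta v_im_i),$$
where $B$ is a sum of independent Bernoulli variables with parameters $\theta v_i(1-m_i)/(1-\theta v_im_i)\le\theta v_i$.

We have $B^\varrho\le\lambda^\varrho+\lambda^{\varrho-1}B$, and $Ee^{sB}\le e^{2s\lambda}$ for $0\le s\le1$. Hence $E\Pi\le K\exp(3\lambda^\varrho-\theta EZ)$.

Since $1-x\ge e^{-x-x^2}$ on $[0,1/2]$, we also have $\Pi\ge\exp(-\theta Z-\theta^2Z)$. On the event $Z\le EZ-z$, this is at least $\exp(-\theta EZ+\theta z-\theta^2Nq)$. Therefore
$$P(EZ-Z\ge z)\le K\exp\{3(z/q)^\varrho-z^2/(4Nq)\}.$$
Finally, $z^{2-\varrho}\ge24Nq^{1-\varrho}$, so $z^2/(4Nq)\ge6(z/q)^\varrho$. ∎

The following lemma is the classical necessity argument for delayed sums; cf. Chow [2] and Lai [7].

**LEMMA 3.4.** *Assume $(A_1)$–$(A_3)$. Let the errors be independent copies of $X$, and let $s>0$. If $NT_n=O(n^s)$ in mode 1, 2 or 3, then, respectively,*
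$$P(|X|>x)=O(x^{-\mu/s}),\qquad E|X|^{1/s}<\infty,\qquad E|X|^{(1+\mu)/s}<\infty.$$

*Proof.* By Lemma 3.1, at least $cN$ weights exceed $c/N$. Symmetrization and Lévy's inequality for the largest summand give, for large $n$ and $y$,
$$P(N|T_n|>y)\ge c\min\{1,NP(|X|>Cy)\}.$$
Taking $y=\lambda n^s$ settles modes 1 and 3.

For mode 2, let $n_j=\lfloor Aj^{1/(1-\mu)}\rfloor$ with $A$ large. Then $n_{j+1}-n_j\asymp n_j^\mu$, and the sums $T_{n_j}$ eventually involve disjoint sets of errors. By the second Borel–Cantelli lemma, $\sum_jn_j^\mu P(|X|>C\lambda n_j^s)<\infty$ for some $\lambda$. Hence $\sum_nP(|X|>C\lambda n^s)<\infty$. ∎

Our dependent examples use sampling without replacement. An *arrangement* on a finite set $W$, with integer counts $|W|\ge M_1\ge\dots\ge M_J\ge0$, is a vector of *levels* $(L_i)_{i\in W}\in\{0,\dots,J\}^W$. It is chosen uniformly subject to $\#\{i:L_i\ge l\}=M_l$ for $1\le l\le J$. From now on, $\eta=\varrho/32$.

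**LEMMA 3.5.** *Consider an arrangement on a set of size $H$, with counts $H(q_l+e_l)$. Suppose that $1/H\le q_l\le1/2$ and that, for some $\zeta\le1/4$,*
$$|e_l|\le\zeta q_l,\qquad -\eta(q_l/H)^a\le e_l\le\eta q_l(Hq_l)^{-a}. \tag{3.3}$$
*Then, for distinct $i_1,\dots,i_k$, any $l_j\in\{1,\dots,J\}$ and $\Gamma=\min(\zeta k,k^\varrho/8)$,*
$$P(L_{i_j}\ge l_j,\ j\le k)\le e^\Gamma\prod_jq_{l_j},\qquad P(L_{i_j}<l_j,\ j\le k)\le e^\Gamma\prod_j(1-q_{l_j}).$$

*Proof.* In either case the $j$th event says that $i_j$ belongs to a random set of fixed size $H\pi_j$, and these sets are nested. Order them increasingly. The probability then equals
$$\prod_{j\le k}\frac{(H\pi_j-j+1)^+}{H-j+1}\le\prod_{j\le k}\pi_j\exp\Big\{-\frac{(j-1)(1-\pi_j)}{H\pi_j}\Big\}.$$
Fix $j$ and write $q=q_{l_j}$. Put $(\pi^0,M)=(q,Hq)$ in the first case and $(\pi^0,M)=(1-q,H/q)$ in the second. In both cases $M\ge1$, and (3.3) gives
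$$\frac{\pi_j}{\pi^0}\le1+\min(\zeta,2\eta M^{-a}),\qquad\frac{1-\pi_j}{H\pi_j}\ge\frac1{4M}.$$
So the $j$th factor, divided by $\pi^0$, is at most $e^\zeta$ and at most $\exp\{2\eta M^{-a}-(j-1)/(4M)\}$.

The last exponent is negative if $M^b<j-1$. Otherwise $M^b\ge j/2$, and since $a/b=1-\varrho$, it is at most $4\eta j^{\varrho-1}$. To finish, note that $\sum_{j\le k}4\eta j^{\varrho-1}\le k^\varrho/8$. ∎

Unless stated otherwise, $q_l=2^{-l}$. A *block* is a finite set $B$ carrying levels in $\{0,\dots,J\}$ with two properties:

- $P(L_i\ge l)=q_l$ for all $i\in B$ and $1\le l\le J$.
- Given a random *state* with finitely many values, $B$ splits into at most two sets that carry independent arrangements satisfying (3.3), with a nonrandom $\zeta$.

The condition $|e_l|\le q_l/4$ automatically makes the counts nonincreasing.

To turn levels into errors, write $X$ in law as $Q(U)$, with $Q$ nonincreasing and $U$ uniform on $(0,1)$. Given the state and the levels, choose the $U_i$ independently. Take $U_i$ uniform on $(2^{-L_i-1},2^{-L_i})$ if $L_i<J$, and on $(0,2^{-J})$ if $L_i=J$. Then $\varepsilon_i=Q(U_i)$ is distributed as $X$.

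**LEMMA 3.6.** *Let $EX=0$. For all large $r$, let $B_r\subset(2^r,2^{r+1}]$ be a block, with $|B_r|\to\infty$ and $\zeta_r\to0$. Then some sequence in $\mathcal W_\varrho(X)$, with $K=1$, has the law just described on $B_r$ for infinitely many $r$.*

*Proof.* Apply Lemma 3.5 and average over the state. The levels of $B_r$ are uniformly WOD with $\log g(k)=\min(\zeta_rk,k^\varrho/4)$. By (3.1) so are the errors, because $P(\varepsilon_i>x\mid L_i)$ is nondecreasing in $L_i$.

Choose a subsequence of blocks $B^{(s)}$ such that $|B^{(s+1)}|^\varrho\ge2|B^{(s)}|^\varrho$ and $\zeta^{(s')}\le1/(4|B^{(s)}|)$ for all $s'>s$. Make these blocks independent, and put independent copies of $X$ at the other indices.

Given a set of $k$ indices, let $s$ be least with $|B^{(s)}|\ge k$. The later blocks contribute at most $1/4$ to the logarithm of its coefficient. Block $s$ contributes at most $k^\varrho/4$. The earlier ones contribute at most $\sum_{s'<s}|B^{(s')}|^\varrho/4\le k^\varrho/2$. The total is at most $k^\varrho$. ∎

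Now assume $(A_1)$–$(A_3)$. For large $r$, choose a power of two $H\asymp2^{r\mu}$ such that $H\ge8Rn^\mu$ for all $n\le2^{r+1}/t$. Divide $(2^r,2^{r+1}]$ into *windows* of length $H$.

We say that $n$ *sees* the window $W$ if $nt$ is within $H/4$ of its midpoint. In that case $n\asymp2^r$, $N\asymp H$, and the weights $w_{ni}$ vanish outside $W$. Each window is seen by at least $H/2$ values of $n$.

Let $y_l=E(\varepsilon_i\mid L_i=l)$, which is nondecreasing in $l$. Define
$$\Sigma_\kappa(J)=\sum_{l=1}^J(y_l-y_{l-1})q_l^\kappa,\qquad \sigma_H=\int_0^\infty\min\Big\{P(|X|>x),\sqrt{P(|X|>x)/H}\Big\}dx.$$

**LEMMA 3.7.** *Let $EX=0$.*

(i) *Suppose that, in a given state, the window $W$ carries an arrangement satisfying (3.3), and that $n$ sees $W$. Writing $E'$ for expectation given that state,*
$$E'T_n=\sum_{l=1}^J(y_l-y_{l-1})e_l,\qquad E'|T_n-E'T_n|\le C\sigma_H.$$

(ii) *$\sigma_H=O(H^{-a})$ if $P(|X|>x)=O(x^{-1/b})$, and $\sigma_H=o(H^{-a})$ if $\Lambda_b(X)<\infty$.*

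(iii) *For $0<\kappa\le1$, $\ \liminf_{J\to\infty}\Sigma_\kappa(J)\ge\frac12\int_0^\infty P(X>x)^\kappa dx$.*

*Proof.* (i) The first formula follows from $\sum_iw_{ni}=1$ and $EX=0$.

In the given state, each level has at most twice its unconditional probability. So the indicators $I_i=I(\varepsilon_i^+>x)$, $i\in W$, have mean at most $2P(|X|>x)$. They are exchangeable. They are also nonpositively correlated, because they are independent given the levels and $\sum_{i\in W}E'(I_i\mid L_i)$ is constant. Hence
$$\operatorname{Var}'\Big(\sum_iw_{ni}I_i\Big)\le4P(|X|>x)\sum_iw_{ni}^2\le CP(|X|>x)/H.$$
The mean absolute deviation of this sum is also at most $CP(|X|>x)$. Integrate over $x>0$, and treat $\varepsilon_i^-$ in the same way.

(ii) For the first claim, split the integral at $H^b$ and use $1<1/b<2$. For the second, the integrand multiplied by $H^a$ is at most $P(|X|>x)^b$ and tends to zero, so dominated convergence applies.

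(iii) Since $y_0\le0$, we have $\Sigma_\kappa(J)\ge\int_0^\infty P(y_{L_i}>x)^\kappa dx$. Suppose that $P(X>x)\ge2^{-J}$, and take the least $l\ge1$ with $q_l\le P(X>x)$. Then $Q>x$ on $(0,q_l)$, so $y_l>x$. Thus $P(y_{L_i}>x)\ge q_l\ge P(X>x)/2$. Now use monotone convergence. ∎

## 4. PROOFS OF THE RESULTS

For the upper bounds, split the weights and the errors into positive and negative parts. By Lemma 3.1, $NT_n$ is a linear combination, with bounded coefficients, of four sums
$$S_n=\sum_{i\le n}v_i(\xi_i-E\xi_i),\qquad0\le v_i=v_{ni}\le1,\qquad\sum_iv_i\le N.$$
Here $\xi_i=\varepsilon_i^+$ for all $i$, or $\xi_i=\varepsilon_i^-$ for all $i$. It suffices to bound one such sum.

Put $\xi_n^*=\max_{i\le n}v_i\xi_i$. If $\sup_iE|\varepsilon_i|^p<\infty$ with $p>1$, then Markov's inequality and the Borel–Cantelli lemma give
$$P(\xi_n^*>h)\le CNh^{-p},\qquad\xi_n^*=o(n^{1/p+\delta})\ \text{ a.s. for every }\delta>0. \tag{4.1}$$
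For identically distributed errors one may take $\delta=0$.

The tail sum $R_n(u)=\sum_iv_i(\xi_i-u)^+$ has mean at most $CNu^{1-p}$. On $\{\xi_n^*\le h\}$, the ratio $R_n(u)/h$ equals the monotone sum
$$\sum_i\min\{1,v_i(\xi_i-u)^+/h\}, \tag{4.2}$$
whose mean is at most $CNu^{1-p}/h$.

**4.1. Proof of Theorem 2.1.** Fix $u>0$. Put $k=\lceil\log^2n\rceil$, $h=N/\log^3n$ and $s=(\log g(k)+2\log n)/k$, so that $s\to0$.

Apply the second bound in (3.2) to (4.2), to $\sum_iv_i\min(\xi_i/u,1)$, and to $\sum_iv_i(1-\min(\xi_i/u,1))$. Outside an event of probability $3n^{-2}$, the inequality $\xi_n^*\le h$ implies
$$|S_n|\le u\{k+(e^s-1)N\}+kh+CNu^{1-p}=N\{o(1)+Cu^{1-p}\}.$$
By (4.1), $P(\xi_n^*>h)$ tends to zero if $p>1$ and is summable if $p>1+1/\mu$. If $p>1/\mu$, then a.s. $\xi_n^*\le h$ eventually. Since $u$ is arbitrary and the bias tends to zero by Lemma 3.1, the theorem follows. ∎

**4.2. Proof of Theorem 2.2.**

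*Step 1: general upper estimates.* In this step the errors belong to $\mathcal W_\varrho$ but need not be identically distributed. Put
$$\bar F(x)=\sup_iP(|\varepsilon_i|>x),\qquad D_n(x)=\sum_iv_i\{I(\xi_i>x)-P(\xi_i>x)\}.$$
Since $S_n=\int_0^\infty D_n(x)\,dx$, Lemma 3.3(ii) gives
$$E|S_n|\le CN^\kappa\int_0^\infty\bar F(x)^\kappa dx\qquad(b\le\kappa\le1). \tag{4.3}$$

Suppose next that $\sup_iE|\varepsilon_i|^p<\infty$ with $p>1$. Put $u=N^{1/p}$ and $\ell=(\log n)^{2/\varrho}$. Outside an event of probability $O(n^{-2})$,
$$\int_0^u\big(D_n-16(N\bar F)^b\big)^+dx\le Cu\ell,\qquad\int_0^u\big(-D_n-24\min\{N\bar F,N^b\bar F^a\}\big)^+dx\le Cu\ell. \tag{4.4}$$
Indeed, each integrand is at most $N$. By Lemma 3.3 and the trivial bound $-D_n\le N\bar F$, it exceeds $24\ell$ with probability at most $Ke^{-\log^2n}$. Fubini's theorem and Markov's inequality give (4.4).

Let $h_n\ge un^\delta$ with $\delta>0$, and put $k=\lceil2/\delta\rceil$. Apply the first bound in (3.2) to (4.2). Outside an event of probability $O(n^{-2})$, the inequality $\xi_n^*\le h_n$ implies $R_n(u)\le kh_n$. Moreover,
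$$S_n=\int_0^uD_n\,dx+R_n(u)-ER_n(u),\qquad ER_n(u)\le Cu, \tag{4.5}$$
and $(N\bar F)^b\le1+\min\{N\bar F,N^b\bar F^a\}$. Hence, outside an event of probability $O(n^{-2})$,
$$\xi_n^*\le h_n\ \Longrightarrow\ |S_n|\le24\int_0^\infty\min\{N\bar F,N^b\bar F^a\}\,dx+Cu\ell+kh_n. \tag{4.6}$$

*Step 2: sufficiency.* For (i) and its upper bound, use (4.3) with $\kappa=b$.

For (ii) and (iii), take $p=1/(\mu b)$, $h_n=\epsilon N^b$ and $\delta=\mu b(1-\mu)/2$. The bound in (4.6) is then at most $N^b\{24\Lambda_a(X)+k\epsilon+o(1)\}$, with $k$ independent of $\epsilon$. By (4.1), a.s. $\xi_n^*\le h_n$ eventually. This proves sufficiency in (ii), together with its upper bound. For (iii), it remains to note that
$$\sum_nP(\xi_n^*>h_n)\le\sum_n\frac N{h_n}E|X|I(|X|>h_n)\le C_\epsilon E|X|^{(1+\mu)/(\mu b)}<\infty.$$

*Step 3: the lower bound in probability.* By (3.1), the class $\mathcal W_\varrho$ is invariant under a global change of sign. Replacing $X$ by $-X$ if necessary, Lemma 3.7(iii) lets us assume that $\liminf_J\Sigma_b(J)\ge\Lambda_b(X)/4$.

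Let $B_r$ be one window, and let $J=\lfloor\frac12\log_2H\rfloor$. The state is a fair sign $\chi$, and
$$He_l=\chi\lfloor\eta(Hq_l)^b\rfloor.$$
Since $q_l^b\le q_l^a$, condition (3.3) holds with $\zeta=\eta(Hq_J)^{-a}\to0$. Also $Ee_l=0$. So this is a block, and Lemma 3.6 applies.

If $n$ sees a selected block and $r$ is large, Lemma 3.7(i) gives, in both states,
$$|E'T_n|\ge\tfrac\eta2H^{-a}\Sigma_b(J),\qquad E'|T_n-E'T_n|\le C\sigma_H. \tag{4.7}$$
Suppose the rate holds in probability throughout $\mathcal W_\varrho(X)$. Lemma 3.4 gives $P(|X|>x)=O(x^{-1/b})$, so $\sigma_H=O(H^{-a})$. Then (4.7) forces $\Lambda_b(X)<\infty$.

When $\Lambda_b(X)<\infty$, we have $\sigma_H=o(H^{-a})$, and (4.7) gives the stated lower bound.

*Step 4: the almost sure lower bound.* By (i), we may assume $\Lambda_b(X)<\infty$. Choose the sign of $X$ so that $\liminf_J\Sigma_a(J)\ge\Lambda_a(X)/4$. Fix $0<\nu'<\nu$, and put
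$$B_r=(2^r,2^{r+1}]\cap\mathbb N,\qquad J=\lfloor\nu'r\rfloor,\qquad\Delta_l=\lfloor\eta H^bq_l^a\rfloor.$$

The state is a uniformly chosen window $W$. Give $W$ the counts $Hq_l-\Delta_l$. Give its complement in $B_r$, of size $H'=2^r-H$, the counts $H'q_l+\Delta_l$. Averaging over $W$ shows that $P(L_i\ge l)=q_l$.

We check (3.3). Since $\nu'<\mu(1-\varrho)$,
$$\Delta_l/(Hq_l)\le\eta(H^{1-\varrho}q_J)^{-b}\to0.$$
So the first condition holds on both sets, with $\zeta_r\to0$. On $W$, the second holds by the definition of $\Delta_l$. On the complement it requires $\Delta_l\le\eta(H'q_l)^b$. As $b-a=\varrho b$, this follows from $(H'/H)q_J^\varrho\ge1$, which holds for large $r$ because $\nu'<(1-\mu)/\varrho$.

Apply Lemma 3.6. For each selected $r$, let $n_r$ be the least integer that sees the random window $W$. Given $W$, Lemma 3.7 shows that $T_{n_r}$ has mean at most $-\frac\eta2H^{-a}\Sigma_a(J)$ and mean absolute deviation $o(H^{-a})$. Hence
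$$P\big(n_r^{\mu a}|T_{n_r}|\ge c\,\Sigma_a(J)\big)\to1. \tag{4.8}$$
Events whose probabilities tend to one occur infinitely often almost surely. Thus $\limsup_nN^a|T_n|\ge c\Lambda_a(X)$ a.s., even if $\Lambda_a(X)=\infty$.

This proves the stated lower bound, and the necessity of $\Lambda_a(X)<\infty$ in (ii) and (iii). The moment conditions are necessary by Lemma 3.4 with $s=\mu b$. ∎

**4.3. Proof of Theorem 2.3.** (i) Here $\bar F(x)\le\min(1,Cx^{-p})$. Let $\kappa\le1$ be slightly larger than $\max(b,1/p)$. Then (4.3) settles mode 1.

Split the integral in (4.6) at $N^{(1-\varrho)/p}$. Using $b-(1-\varrho)a=\varrho$, we get
$$\int_0^\infty\min\{N\bar F,N^b\bar F^a\}\,dx\le CN^{b+(1-\varrho)d}\log n.$$
Together with (4.1), the choice $h_n=n^{(1+\mu)/p+\delta}$, with $\delta$ small, settles mode 3. The choice $h_n=n^{1/p+\delta}$ settles mode 2 when $\nu=\mu(1-\varrho)$.

It remains to treat mode 2 when $\nu=(1-\mu)/\varrho<\mu(1-\varrho)$. By (4.4), (4.5) and $z^b\le1+z^\kappa$, almost surely
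$$S_n^+=O(N^\kappa+n^{1/p+\delta}). \tag{4.9}$$

For the negative part, let $2^{r-1}<n\le2^r$ and $x_r=2^{r\nu/p}$. Then $x_r\le u$ for large $n$. Put $v_i=0$ for $i>n$, and
$$G_r(x)=\sum_{i\le2^r}\{I(\xi_i>x)-P(\xi_i>x)\}.$$
The difference $G_r-D_n$ is a centered monotone sum with weights $1-v_i$. So it satisfies the first bound in (4.4), with $2n$ in place of $N$ in the integrand.

Use the second bound in (4.4) on $[0,x_r]$, and the identity $-D_n=(G_r-D_n)-G_r$ on $[x_r,u]$. By (4.5), almost surely for large $n$,
$$S_n^-\le24N^b\int_0^{x_r}\bar F^adx+Cn^\kappa\int_{x_r}^\infty\bar F^\kappa dx+\int_{x_r}^\infty|G_r|\,dx+Cu\ell.$$
The last integral depends on $n$ only through $r$. By Lemma 3.3(ii), its mean is at most $C2^{r\kappa}x_r^{1-p\kappa}$. By the Borel–Cantelli lemma, it is a.s. eventually at most $r^2$ times this bound. Therefore
$$S_n^-=O\Big(\big\{n^{\mu b+\nu d}+n^{\kappa+\nu(1/p-\kappa)}\big\}\log^2n+u\ell\Big)\quad\text{a.s.} \tag{4.10}$$

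As $\kappa\downarrow\max(b,1/p)$, the second exponent tends either to $1/p$ or to
$$b+\nu(1/p-b)=\mu b+\nu(1/p-a)\le\mu b+\nu d.$$
Since $\mu-\beta_2=\max(1/p,\mu b+\nu d)$, the bounds (4.9) and (4.10) prove (i).

(ii) If $\beta$ exceeds the first term in $\beta_j$, decrease it if necessary so that also $\beta<\mu$. Lemma 3.4 with $s=\mu-\beta$ then gives an independent counterexample. If $\beta>\mu a$, apply Theorem 2.2 to a fair sign.

What remains are the second terms in $\beta_2$ and $\beta_3$ when $p<1/a$. If $p<1/b$, these terms are no smaller than the first ones. For $\beta_2$, this is because
$$\mu b-\nu a\le(1-\nu)b\le(1-\nu)/p.$$
For $\beta_3$, the difference is $1/p-\mu\varrho(1-1/p)$, which is positive for $p<2$.

So assume $1/b\le p<1/a$. Choose $p'\in(p,1/a)$ close to $p$, and let $X=U^{-1/p'}-EU^{-1/p'}$. Then $E|X|^p<\infty$ and $\Lambda_b(X)<\infty$. By scaling, $y_J-y_{J-1}=c2^{J/p'}$.

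For mode 2, use (4.8) and $\Sigma_a(J)\ge c2^{J(1/p'-a)}$. They give
$$\limsup_nn^{\mu a-\nu'(1/p'-a)}|T_n|>0\quad\text{a.s.}$$
Taking $(p',\nu')$ close to $(p,\nu)$ proves the claim.

For mode 3, let $B_r$ be one window. Take $0<\nu'<\mu(1-\varrho)$, $J=\lfloor\nu'r\rfloor$ and $\Delta=\lfloor\eta H^bq_J^a\rfloor$. Put $e_l=0$ for $l<J$, and
$$He_J=\begin{cases}-\Delta&\text{with probability }1/(\Delta+1),\\ 1&\text{with probability }\Delta/(\Delta+1).\end{cases}$$
Then $Ee_J=0$, $Hq_J\to\infty$ and $\Delta/(Hq_J)\to0$. So for large $r$ this is a block with $\zeta_r\to0$, and Lemma 3.6 applies.

Consider the first state of a selected block with $r$ large. By Lemma 3.7, each $n$ that sees the window satisfies $|T_n|\ge cn^{-\mu a+\nu'(1/p'-a)}$ with conditional probability at least $1/2$. Summed over these $n$, the unconditional probabilities are at least $H/(4(\Delta+1))\ge1/4$. Hence the series over all $n$ diverges. Taking $(p',\nu')$ close to $(p,\mu(1-\varrho))$ finishes the proof. ∎

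**4.4. Proof of Theorem 2.4.** (i) With the given $\mu$, we have $\lambda_n=N^{-a}\asymp2^{-m\gamma}$. Apply Lemma 3.1 to the bias, and (4.3) with $\kappa=b$ to $T_n$.

(ii) We use a two-point argument. Let $\psi$ be infinitely differentiable and supported in $[-1,1]$, with $0\le\psi\le\psi(0)=1$. Put
$$f_0(x)=c_0\lambda_n\psi\big(n^{1-\mu}(x-t)\big).$$
This function lies in $\mathcal F_\gamma$ if $c_0$ is small. Let $\theta_i=f_0(t_{ni})$ for $i\le n$, and $\theta_i=0$ for $i>n$. These numbers vanish outside a set $W$ of even size $H\asymp N$. Put $\delta=\eta H^{-a}/4$, and decrease $c_0$ so that $0\le\theta_i\le2e^{-4}\delta$.

Let $(\tau_i)_{i\in W}$ be a uniformly random sign vector with sum zero, and let the other $\tau_i$ be independent fair signs. Let the $V_i$ be independent with density $\phi(x)=e^{-|x|}/2$, and let $\chi$ be a fair sign. Take these three objects independent, and set
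$$\varepsilon_i=\tau_i+V_i+\chi\theta_i.$$
The sequence has a symmetric law, and $Ee^{|\varepsilon_i|/2}\le2e$.

To verify Definition 1.1, it suffices by symmetry and independence to consider upper orthants with $S\subset W$. Lemma 3.5, with $J=1$, $q_1=1/2-\delta$ and $e_1=\delta$, gives
$$P(\tau_i=1,\ i\in A)\le e^{|A|^\varrho}(1/2-\delta)^{|A|}\qquad(A\subset W). \tag{4.11}$$

Fix thresholds $x_i$, and put $h_i^\chi(s)=\int_{x_i-s-\chi\theta_i}^\infty\phi$. Define
$$P_i^\chi=\tfrac12\{h_i^\chi(1)+h_i^\chi(-1)\},\qquad D_i^\chi=h_i^\chi(1)-h_i^\chi(-1).$$
Write $h_i^\chi(\tau_i)=h_i^\chi(-1)+D_i^\chi I(\tau_i=1)$, expand the product over $S$, and use (4.11). This gives
$$P(\varepsilon_i>x_i,\ i\in S\mid\chi)\le e^{|S|^\varrho}\prod_{i\in S}(P_i^\chi-\delta D_i^\chi).$$

On $[x_i-2,x_i+2]$, the density $\phi$ lies between $e^{-2}\phi(x_i)$ and $e^2\phi(x_i)$. Hence
$$\tfrac12|P_i^+-P_i^-|\le\theta_ie^2\phi(x_i)\le2\delta e^{-2}\phi(x_i)\le\delta D_i^\chi.$$
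It follows that $P_i^\chi-\delta D_i^\chi\le\frac12(P_i^++P_i^-)=P(\varepsilon_i>x_i)$. So the errors belong to $\mathcal W_\varrho$.

Finally, the data equal $Z=(\tau_i+V_i)_{i\le n}$ both when $f=f_0$, $\chi=-1$ and when $f=-f_0$, $\chi=1$. The value $\hat f(Z)$ is at distance at least $c_0\lambda_n$ from one of $\pm f_0(t)$. The two error probabilities therefore sum to at least $1/2$. ∎
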